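# Mesh dependence of an iterative procedure for constructing subsolutions of convex control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fischer's procedure builds subsolutions of a control problem along greedy trajectories. Its variant with hyperplanes, also known as dual dynamic programming, is studied for $N$-step Euler discretizations of deterministic problems with affine dynamics, convex costs, and a compact convex action space. For piecewise linear costs, a fixed accuracy can require a number of iterations proportional to $N$, however ties are broken. This occurs for one fixed scalar problem with an initial subsolution depending on $N$, and for a uniformly Lipschitz family of planar problems with initial subsolution zero. In dimension $d$, with uniformly bounded data, $O(N^{(d+1)/2})$ iterations suffice, so the scalar example has the worst possible order. If the costs have Lipschitz gradients in the state and the running costs are strongly convex in the action, the number of iterations is bounded independently of $N$.

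**AMS subject classifications:** 49L20, 49M25, 90C39, 90C60.

**Key words and phrases:** subsolution, dual dynamic programming, Euler discretization, mesh independence, iteration complexity.

## 1 Introduction

This article examines how the number of iterations needed to construct a good subsolution of a discretized control problem depends on the time step.

The procedure of Fischer (2011) alternates between simulating a greedy trajectory and raising a subsolution along it. Fischer proves convergence when the subsolutions are maxima of cones, and shows that for discretized continuous-time problems the Lipschitz constants involved stay bounded as the time step tends to zero. For convex problems he proposes hyperplanes as a more efficient replacement for cones. These observations suggest that some version of the procedure might be *mesh independent*, that is, might reach a given accuracy in a number of iterations that does not grow with the number $N$ of time steps. Cones fail this test even for smooth data (Appendix A), so we concentrate on hyperplanes.

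We treat deterministic problems with affine dynamics, convex costs, and a compact convex action space, under bounds on the data that are uniform in $N$. Our main examples have piecewise linear costs. In them, both the lower bound and the cost of the greedy policy stay a fixed distance from the optimum for a number of iterations proportional to $N$. One example is a fixed scalar problem with an initial subsolution depending on $N$. The other is planar, starts from zero, and has costs depending on $N$. Two upper bounds complement the examples. In dimension $d$ the number of iterations is $O(N^{(d+1)/2})$, which is sharp for $d=1$. For costs that are smooth in the state and strongly convex in the action, as in linear-quadratic problems with control constraints, the scheme is mesh independent.

With hyperplanes, the procedure is the deterministic form of dual dynamic programming (Birge, 1985; Pereira and Pinto, 1991). Its iteration complexity has been studied by Lan (2022), Zhang and Sun (2022), Forcier and Leclère (2023), and Leclère (2026). For fixed accuracy and dimension, the general estimates of Zhang and Sun and of Leclère are of order $N^{d+1}$. Barros et al. (2026) give bounds that are free of the dimension but doubly exponential in $N$. These estimates do not exploit the fact that a single step changes the state by only $O(1/N)$.

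The closest earlier lower bound is that of Zhang and Sun (2022), of order $N^{d/2-1}$ for convex problems. Their construction lets the state cross a set of fixed diameter in every stage, and it rests on the need for many hyperplanes. In our scalar example the steps are small, and a single hyperplane per time step would certify the optimal value. The obstruction is that each backward pass carries information across only about one time step.

The upper bounds use two known ideas. Charging the gap of an iteration to a bounded, increasing potential is the method of Efroni et al. (2019) and Leclère (2026). Our potential, an integral of the Moreau envelope, measures a supporting hyperplane by the sum of its contact point and its slope, in the spirit of Dudley (1974). For smooth costs we sum errors over an adaptive dyadic partition, as is done in reinforcement learning (Sinclair et al., 2020). The time step enters both arguments through Lemma 1.

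Section 2 fixes the problems and Section 3 the scheme. The examples are constructed in Section 4, and the upper bounds are proved in Section 5. Section 6 discusses the scope of the results. Appendix A deals with cones.

## 2 The discretized control problems

Let $T>0$, $N\in\mathbb N$, and $h\doteq T/N$. The state space is $\mathbb R^d$, the action space is a set $\Gamma\subset\mathbb R^m$, and the initial state is $x_0$. The dynamics and the costs are
$$x_{j+1}=\Psi_j(x_j,\gamma_j)\doteq x_j+h(A_jx_j+B_j\gamma_j+b_j),\qquad J=h\sum_{j=0}^{N-1}f_j(x_j,\gamma_j)+F(x_N).$$
The following assumptions involve a constant $K\ge1$. The third is used only where indicated.

**(H1)** The set $\Gamma$ is nonempty, compact, and convex. The norms of $A_j$, $B_j$, $b_j$, $x_0$, and all $\gamma\in\Gamma$ are at most $K$.

**(H2)** The functions $f_j\colon\mathbb R^d\times\mathbb R^m\to\mathbb R$ and $F\colon\mathbb R^d\to\mathbb R$ are convex. For $x\in\mathbb R^d$ and $\gamma\in\Gamma$, the values $f_j(x,\gamma)$ and $F(x)$ lie in $[0,K(1+|x|^2)]$.

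**(H3)** The functions $F(x)-\frac K2|x|^2$ and $f_j(x,\gamma)-\frac K2|x|^2$, $\gamma\in\Gamma$, are concave in $x$. For each $x$, the function $f_j(x,\gamma)-\frac1{2K}|\gamma|^2$ is convex in $\gamma\in\Gamma$.

The Bellman operators
$$\mathcal L_j\varphi(x)\doteq\min_{\gamma\in\Gamma}\big\{hf_j(x,\gamma)+\varphi(\Psi_j(x,\gamma))\big\}$$
are monotone and map finite convex functions to finite convex functions. The value functions satisfy $V_N=F$ and $V_j=\mathcal L_jV_{j+1}$. A *subsolution* is a sequence $w=(w_0,\dots,w_N)$ with $w_N\le F$ and $w_j\le\mathcal L_jw_{j+1}$. By monotonicity, $w_j\le V_j$.

Throughout, $C$ denotes constants that depend only on $d$, $K$, and $T$. By (H1), (H2), and the discrete Gronwall inequality, there are constants $R$ and $L$ of this kind such that
$$|x_j|\le R\ \text{ along every trajectory from }x_0,\qquad V_j(x)\le L\ \text{ for }|x|\le R+1. \tag{1}$$

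## 3 The scheme with hyperplanes

Let $w^0$ be a subsolution whose components are convex and nonnegative. Iteration $n\in\mathbb N_0$ produces $w^{n+1}$ from $w^n$ in two passes.

a) Starting from $x^n_0=x_0$, choose for $j=0,\dots,N-1$ a minimizer $\gamma^n_j$ in the definition of $\mathcal L_jw^n_{j+1}(x^n_j)$, and set $x^n_{j+1}\doteq\Psi_j(x^n_j,\gamma^n_j)$. Let $J_n$ be the cost of this trajectory.

b) For $j=N,\dots,0$, let $v_j\doteq F$ if $j=N$ and $v_j\doteq\mathcal L_jw^{n+1}_{j+1}$ otherwise. Choose a subgradient $p^n_j\in\partial v_j(x^n_j)$ and set
$$\ell^n_j(x)\doteq v_j(x^n_j)+p^n_j\cdot(x-x^n_j),\qquad w^{n+1}_j\doteq\max\{w^n_j,\ell^n_j\}.$$

We call $\ell^n_j$ a *cut*. A *run* is any sequence obtained in this way, with arbitrary choices of minimizers and subgradients.

If $w^n$ is a subsolution, then $w^n_j\le v_j$ by monotonicity. Hence $w^{n+1}$ is a subsolution, and
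$$w^{n+1}_j(x^n_j)=\ell^n_j(x^n_j)=v_j(x^n_j). \tag{2}$$
The *gap*
$$G_n\doteq J_n-w^{n+1}_0(x_0)$$
bounds both $J_n-V_0(x_0)$ and $V_0(x_0)-w^{n+1}_0(x_0)$. For $1\le j\le N$ set
$$\lambda^n_j\doteq hf_{j-1}(x^n_{j-1},\gamma^n_{j-1})+\ell^n_j(x^n_j)-\ell^n_{j-1}(x^n_{j-1}),\qquad \Delta^n_j\doteq\ell^n_j(x^n_j)-w^n_j(x^n_j).$$
Then $G_n=\sum_{j=1}^N\lambda^n_j$. The next lemma bounds each term by the change that the cut makes in value and in slope.

**Lemma 1.** *Suppose (H1) and (H2) hold. For $n\ge0$ and $1\le j\le N$ there is $\bar p^n_j\in\partial w^n_j(x^n_j)$ such that, with $\pi^n_j\doteq|p^n_j-\bar p^n_j|$,*
$$0\le\lambda^n_j\le\min\{\Delta^n_j,\ 2K^2h\,\pi^n_j\}.$$
*The numbers $|p^n_j|$, $|\bar p^n_j|$, and $\Delta^n_j$ are at most $L$. If (H3) also holds, then $\lambda^n_j\le\frac12K^3h(\pi^n_j)^2$.*

*Proof.* Abbreviate $x=x^n_{j-1}$, $\gamma^*=\gamma^n_{j-1}$, $f=f_{j-1}(x,\cdot)$, and $B=B_{j-1}$. By (2), $\ell^n_{j-1}(x)=\mathcal L_{j-1}w^{n+1}_j(x)$. This number is at most $hf(\gamma^*)+\ell^n_j(x^n_j)$, and at least $\mathcal L_{j-1}w^n_j(x)=hf(\gamma^*)+w^n_j(x^n_j)$. Thus $0\le\lambda^n_j\le\Delta^n_j$.

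By the optimality of $\gamma^*$ and the sum and chain rules for subdifferentials, there is $\bar p^n_j\in\partial w^n_j(x^n_j)$ such that $\gamma^*$ minimizes $g(\gamma)\doteq f(\gamma)+\bar p^n_j\cdot B\gamma$ over $\Gamma$. Since $w^{n+1}_j\ge\ell^n_j$, we have $\ell^n_{j-1}(x)\ge\mathcal L_{j-1}\ell^n_j(x)$, which rearranges to
$$\lambda^n_j\le h\max_{\gamma\in\Gamma}\Big\{(\bar p^n_j-p^n_j)\cdot B(\gamma-\gamma^*)-\big(g(\gamma)-g(\gamma^*)\big)\Big\}.$$
The maximum is at most $2K^2\pi^n_j$. Under (H3), $g(\gamma)-g(\gamma^*)\ge|\gamma-\gamma^*|^2/(2K)$, so the maximum is also at most $K^3(\pi^n_j)^2/2$.

Finally, $p^n_j$ and $\bar p^n_j$ are slopes of affine minorants of $V_j$ that are nonnegative at $x^n_j$. The bounds by $L$ therefore follow from (1). □

## 4 Lower bounds for piecewise linear costs

Consider the problem of minimizing
$$\int_0^1\Big(1+\frac t8\Big)|\gamma(t)|\,dt+1+\frac98|x(1)|,\qquad \dot x=\gamma\in[-1,1],\quad x(0)=0.$$
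With $h=1/N$ and $s_j\doteq1+jh/8$, its discretization is
$$\Psi_j(x,\gamma)=x+h\gamma,\qquad f_j(x,\gamma)=s_j|\gamma|,\qquad F(x)=1+s_N|x|,\qquad x_0=0. \tag{3}$$
It satisfies (H1) and (H2) with $K=2$, and $V_0(0)=1$. We assume $N\ge4$ and write down an exact solution of the iteration.

Set $\eta_j\doteq\frac12(1-s_j/s_{j+1})\le h/16$. As a device for solving a linear recursion, take independent $\{0,1\}$-valued random variables $\beta_0,\dots,\beta_{N-1}$ with $\mathbf P(\beta_j=0)=\eta_j$. Let $S_j\doteq\beta_j+\dots+\beta_{N-1}$, with $S_N=0$, and let $q(r)\doteq r_+(r_++1)/2$. Define
$$c^k_j\doteq1-h^2\,\mathbf E\,q(S_j-k)\quad(k\ge0),\qquad c^{-1}_j\doteq1-h^2\,\mathbf E\,q(S_j+1)+\frac{h^2}2 .$$
These numbers are positive, because $q(N+1)<N^2$. The differences $\delta^k_j\doteq c^k_j-c^{k-1}_j$ are
$$\delta^0_j=h^2\big(\mathbf ES_j+\tfrac12\big),\qquad \delta^k_j=h^2\,\mathbf E(S_j-k+1)_+\quad(k\ge1).$$
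They are nonnegative, non-increasing in both $j$ and $k$, and smaller than $h$ for $j\ge1$. Conditioning on $\beta_j$ gives, for $0\le j<N$ and $k\ge0$,
$$c^{k+1}_j=c^k_{j+1}+\eta_j\delta^{k+1}_{j+1}, \tag{4}$$
$$c^{-1}_{j+1}-c^0_j=\frac{h^2}2-\eta_jh^2(\mathbf ES_{j+1}+1)\in\Big[\frac{7h^2}{16},\frac{h^2}2\Big]. \tag{5}$$

Let $a^k_j(x)\doteq c^k_j+(-1)^{j+k}s_jx$ for $k\ge-1$. For $n\ge0$ set
$$W^n_j(x)\doteq\max\{a^n_j(x),a^{n-1}_j(x)\}=\frac{c^n_j+c^{n-1}_j}2+s_j|x-z^n_j|,\qquad z^n_j\doteq-(-1)^{j+n}\frac{\delta^n_j}{2s_j}.$$
The kinks $z^n_j$ alternate in sign, and $|z^n_j|<h/2$ for $j\ge1$.

The sequence $W^0$ is a nonnegative convex subsolution. Indeed, $c^{-1}_j+s_j|x|\le W^0_j(x)\le c^0_j+s_j|x|$. This gives $W^0_N\le F$ and, by (5),
$$\mathcal L_jW^0_{j+1}(x)\ge c^{-1}_{j+1}+s_j|x|\ge W^0_j(x).$$

**Lemma 2.** *For problem (3) and every $n\ge0$, the following hold.*

*(i) If $0\le j<N$ and $|x|\le h/2$, then the only minimizer in $\mathcal L_jW^n_{j+1}(x)$ is the action leading to $z^n_{j+1}$, and*
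$$\mathcal L_jW^n_{j+1}(x)=\tfrac12(c^n_{j+1}+c^{n-1}_{j+1})+s_j|x-z^n_{j+1}|.$$

*(ii) Let $v_N=F$, and $v_j=\mathcal L_jW^{n+1}_{j+1}$ for $j<N$. If $1\le j\le N$ and $\ell$ is a supporting line of $v_j$ at $z^n_j$, then $\max\{W^n_j,\ell\}=W^{n+1}_j$.*

*Proof.* Write $z=z^n_{j+1}$. For every $x'$,
$$s_j|x'-x|+s_{j+1}|x'-z|\ge s_j|x-z|+(s_{j+1}-s_j)|x'-z|.$$
Equality holds at $x'=z$, and this point can be reached because $|x-z|<h$. This proves (i).

For (ii), let $\sigma\doteq(-1)^{j+n}$. Suppose first that $\delta^n_j>0$ and $j<N$. Since $\delta^{n+1}_{j+1}\le\delta^n_j$ and $s_{j+1}>s_j$, the number $z^n_j-z^{n+1}_{j+1}$ is nonzero and has sign $-\sigma$. By (i), $v_j$ is affine near $z^n_j$, so
$$\ell(x)=\tfrac12(c^{n+1}_{j+1}+c^n_{j+1})-\sigma s_j(x-z^{n+1}_{j+1})=c^n_{j+1}+\eta_j\delta^{n+1}_{j+1}-\sigma s_jx.$$
By (4), $\ell=a^{n+1}_j$. If $\delta^n_j>0$ and $j=N$, then $n=0$ and $z^0_N$ has sign $-\sigma$, so $\ell(x)=1-\sigma s_Nx=a^1_N(x)$. In both cases the claim follows from $a^{n+1}_j\ge a^{n-1}_j$.

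If $\delta^n_j=0$, then $n\ge1$ and $S_j\le n-1$ almost surely. Hence $c^k_i=1$ for all $i\ge j$ and $k\ge n-1$. It follows that $z^n_j=0$ and $W^n_j(x)=W^{n+1}_j(x)=1+s_j|x|$. The function $v_j$ agrees with this one near zero, so $\ell\le W^n_j$. □

**Theorem 1.** *Let $N\ge4$. For problem (3) with initial subsolution $W^0$, every run satisfies, for all $n\ge0$,*
$$V_0(x_0)-w^n_0(x_0)\ge\frac12\Big(1-\frac{n+2}N\Big)_+^2,\qquad J_n-V_0(x_0)\ge\frac14\Big(1-\frac{n+2}N\Big)_+^2 .$$

*Proof.* By Lemma 2 and induction, $w^n_j=W^n_j$ and $x^n_j=z^n_j$ for all $n\ge0$ and $j\ge1$. The subsolution property with $\gamma=0$ gives $w^n_0(0)\le W^n_1(0)=c^n_1$. Since $\mathbf ES_1\ge N-2$, Jensen's inequality yields
$$1-c^n_1=h^2\,\mathbf E\,q(S_1-n)\ge\frac{h^2}2(N-2-n)_+^2 .$$
This is the first bound.

Because the kinks alternate in sign, $h|\gamma^n_j|\ge|z^n_j|$ for $1\le j<N$. Using also $\delta^n_j\ge\delta^{n+1}_j$ and $S_j\ge S_1-j+1$, we obtain
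$$J_n-1\ge\sum_{j=1}^Ns_j|z^n_j|=\frac12\sum_{j=1}^N\delta^n_j\ge\frac{h^2}2\sum_{j=1}^N\mathbf E(S_j-n)_+\ge\frac{h^2}2\,\mathbf E\,q(S_1-n).$$
The second bound follows. □

The initial subsolution in Theorem 1 was chosen for the purpose. With a second state variable, the first iteration can be made to generate it from zero.

**Theorem 2.** *There is an absolute constant $K$ such that for each $N\ge4$ there is a problem with $d=2$, $\Gamma=[-1,1]$, $T=2$, and $2N$ time steps with the following properties. It satisfies (H1) and (H2), and its cost functions are piecewise affine and $K$-Lipschitz. Every run started from $w^0\equiv0$ satisfies, for all $n\ge1$,*
$$V_0(x_0)-w^n_0(x_0)\ge\frac12\Big(1-\frac{n+1}N\Big)_+^2,\qquad J_n-V_0(x_0)\ge\frac14\Big(1-\frac{n+1}N\Big)_+^2 .$$

*Proof.* We first construct a problem with an affine initial subsolution, and subtract that subsolution at the end. In this proof, $\mathcal L_j$ and $F$ refer to the scalar problem (3).

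*Step 1: the problem.* For $0\le j\le N$, rename the two lines $a^0_j$ and $a^{-1}_j$ according to their slopes as $a^\pm_j(x)=c^\pm_j\pm s_jx$. Note that $c^+_0>c^-_0$. For $0\le j<N$ let
$$\phi^\pm_j(x)\doteq\frac{a^\pm_j(x)-\mathcal L_ja^\pm_{j+1}(x)}h=\frac{c^\pm_j-c^\pm_{j+1}}h+\frac h8\mp\frac x8 .$$
By (5) and the formula for $\delta^0_j$, we have $7h^2/16\le c^\pm_{j+1}-c^\pm_j\le3h$. Therefore
$$\phi^\pm_j(0)>-3,\qquad \phi^\pm_j(x)<0\ \text{ for }|x|\le h. \tag{6}$$

Number the times $j=-N,\dots,N$. The state $(x,y)$ starts at $(0,1)$. The action adds $h\gamma$ to $y$ if $j<0$, and to $x$ if $j\ge0$. The costs are
$$\hat f_j(x,y,\gamma)\doteq\begin{cases}\frac h2(1-\gamma)+(y+1)_+,&j<0,\\[3pt] s_j|\gamma|+\max\{0,\ \phi^-_j(x),\ \phi^+_j(x)+2y\}+\mathbf 1_{\{j=0\}}(y+1)_+,&j\ge0,\end{cases}$$
$$\hat F(x,y)\doteq\max\{F(x),\ a^+_N(x)+y\}.$$
Start the scheme from $\hat w^0_j(x,y)\doteq a^-_{\max\{j,0\}}(x)$. By the definition of $\phi^-_j$,
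$$\hat w^0_j\le h\hat f_j+\hat w^0_{j+1}\circ\Psi_j\ \text{ on }\mathbb R^2\times\Gamma,\qquad \hat w^0_N\le\hat F. \tag{7}$$
Thus $\hat w^0$ is a subsolution. It takes negative values, but the two passes remain well defined.

*Step 2: iteration zero.* The unique greedy action is $\gamma=1$ at every time. The state at time $j\ge0$ is therefore $(jh,2)$. Near these points the third term in the maximum defining $\hat f_j$ is the largest, by (6), and the second term in $\hat F$ is the larger. Backward induction shows that the cuts are
$$\ell^0_j(x,y)=a^+_j(x)+\big(1+2(N-j)h\big)y+\mathbf 1_{\{j=0\}}h(y+1),\qquad 0\le j\le N.$$
Indeed, for $x\ge-h$ we have
$$\ell^0_{j+1}(x,2)-a^-_{j+1}(x)\ge2-h-\tfrac94h>0.$$
So near $(jh,2)$ the Bellman minimization involves only $\ell^0_{j+1}$, and the formula follows from $\mathcal L_ja^+_{j+1}+h\phi^+_j=a^+_j$. In particular,
$$\hat w^1_j(\cdot,0)=W^0_j,\qquad 1\le j\le N. \tag{8}$$

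We also claim that, for $-N<j\le0$,
$$\ell^0_j(0,y)>c^-_0=\hat w^0_j(0,y)\qquad\text{whenever }y\ge|j|h. \tag{9}$$
For $j=0$ this follows from the formula for $\ell^0_0$. If it holds at time $j+1$, then the function $v_j(0,\cdot)$ of the backward pass is affine and larger than $c^-_0$ on $[|j|h,\infty)$. The visited value $y=2-|j|h$ lies in the interior of this half-line, so the cut agrees with $v_j(0,\cdot)$ on it. This proves (9).

*Step 3: later iterations.* The costs and $\hat w^0$ are non-decreasing in $y$, and hence so are all functions that the scheme produces. Because of the term $(y+1)_+$, every cut at a time $j\le0$ has slope at least $h$ in $y$.

Let $n\ge1$ and $j<0$. By (9), the function $\hat w^n_{j+1}$ is a maximum of such cuts on all reachable states. The objective in the forward pass therefore increases in $\gamma$ at a rate of at least $h^2-h^2/2>0$. Hence $\gamma=-1$ is chosen, and the state at time zero is $(0,0)$.

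From then on $y=0$. By (6), $\hat f_j(x,0,\gamma)=s_j|\gamma|+\mathbf 1_{\{j=0\}}$ for $j\ge0$ and $|x|\le h$. Moreover, $\hat F(\cdot,0)=F$. A supporting hyperplane restricts to a supporting line on $\{y=0\}$, and the supporting lines of a convex function at a point are determined locally. Thus (8) and Lemma 2 show that, for $n\ge1$ and $j\ge1$,
$$\hat w^n_j(\cdot,0)=W^{n-1}_j,$$
and that the state at time $j$ in iteration $n$ is $(z^{n-1}_j,0)$.

Let $\kappa$ be the cost of the first $N$ steps under $\gamma=-1$, plus $h$. Raising one of these actions by $u$ saves $h^2u/2$, but adds $h^2u$ to the term $h(y+1)_+$ at time zero. The remaining costs from time zero on total at least one, with equality if the state stays at $(0,0)$. So the optimal value is $\kappa+1$.

By the subsolution property, $\hat w^n_{-N}(0,1)\le\kappa+c^{n-1}_1$. The cost in iteration $n$ is $\kappa$ plus the cost in iteration $n-1$ of the scalar problem. The proof of Theorem 1 now gives both bounds.

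*Step 4: subtracting the initial subsolution.* Replace the costs by
$$\hat f_j+\frac{\hat w^0_{j+1}\circ\Psi_j-\hat w^0_j}h,\qquad \hat F-\hat w^0_N .$$
The added terms are affine, with coefficients at most $3$ in absolute value. By (7), the new costs are nonnegative for $\gamma\in\Gamma$. Hence the assumptions hold with an absolute constant $K$. The runs of the new problem from zero are exactly the sequences $\hat w^n-\hat w^0$. They have the same trajectories and the same errors. Renumbering the times completes the proof. □

## 5 Upper bounds for convex and for smooth costs

We return to the general problems of Section 2. The first result limits how bad the dependence on the mesh can be.

**Theorem 3.** *Suppose (H1) and (H2) hold. Every run from a nonnegative convex subsolution satisfies*
$$\sum_{n=0}^\infty G_n^{(d+3)/2}\le C\,N^{(d+1)/2}.$$
*In particular, at most $C\,N^{(d+1)/2}\varepsilon^{-(d+3)/2}$ iterations have $G_n>\varepsilon$.*

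*Proof.* Fix $j\ge1$ and consider the Moreau envelopes
$$M^n(y)\doteq\min_x\big\{w^n_j(x)+\tfrac12|x-y|^2\big\}.$$
They are non-decreasing in $n$, and $0\le M^n(y)\le L+|y|^2/2$.

Drop the indices from $x^n_j$, $p^n_j$, $\bar p^n_j$, $\pi^n_j$, and $\Delta^n_j$. For $\theta\in[0,1]$ let $p_\theta\doteq\theta p+(1-\theta)\bar p$. Averaging the cut with the supporting hyperplane of $w^n_j$ of slope $\bar p$ gives
$$w^{n+1}_j(x')\ge w^n_j(x)+\theta\Delta+p_\theta\cdot(x'-x),\qquad x'\in\mathbb R^d.$$
Consequently, for every $u\in\mathbb R^d$,
$$M^{n+1}(x+u)\ge w^n_j(x)+\theta\Delta+p_\theta\cdot u-\tfrac12|p_\theta|^2 .$$
Since $M^n(x+u)\le w^n_j(x)+|u|^2/2$, we obtain
$$(M^{n+1}-M^n)(x+u)\ge\theta\Delta-\tfrac12|u-p_\theta|^2 .$$

The increase is therefore at least $\Delta/4$ within distance $\sqrt{\Delta/2}$ of the segment $\{x+p_\theta:\frac12\le\theta\le1\}$. This segment has length $\pi/2$, so its neighborhood has volume at least $\pi\Delta^{(d-1)/2}/C$. By Lemma 1, the neighborhood lies in the ball of radius $R+L+\sqrt L$ about the origin. Integrating over that ball and summing over $n$ gives
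$$\sum_{n=0}^\infty\pi^n_j(\Delta^n_j)^{(d+1)/2}\le C.$$

Let $r\doteq(d+3)/2$. By Lemma 1, $(\lambda^n_j)^r\le2K^2h\,\pi^n_j(\Delta^n_j)^{(d+1)/2}$. Hölder's inequality now yields
$$\sum_nG_n^r\le N^{r-1}\sum_{j=1}^N\sum_n(\lambda^n_j)^r\le CN^{r-1}Nh=CT\,N^{(d+1)/2}.\qquad\square$$

**Corollary 1.** *Fix $d=1$, $T=1$, $K\ge2$, and $0<\varepsilon<1/2$. Over all problems satisfying (H1) and (H2) and all nonnegative convex initial subsolutions, the worst-case number of iterations needed to reach $G_n\le\varepsilon$ is of exact order $N$ as $N\to\infty$.*

*Proof.* Theorem 3 gives the upper bound $1+CN/\varepsilon^2$. In the example of Theorem 1, $G_n\le\varepsilon$ forces $n\ge(1-\sqrt{2\varepsilon})N-3$. □

Under (H3), a hyperplane that nearly touches the value function also has nearly the correct slope. Together with the quadratic estimate in Lemma 1, this removes the dependence on $N$.

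**Theorem 4.** *Suppose (H1)–(H3) hold. Every run from a nonnegative convex subsolution satisfies, for all $n\ge1$,*
$$\sum_{k=0}^{n-1}G_k\le C\sum_{i=1}^ni^{-2/d},$$
*where $C$ does not depend on $N$. Hence $\min_{k<n}J_k-w^n_0(x_0)$ is at most $C/n$ if $d=1$, at most $C\log(n+1)/n$ if $d=2$, and at most $Cn^{-2/d}$ if $d\ge3$.*

*Proof.* Let $\Lambda\doteq K(1+T)e^{2KT}$. For a fixed sequence of actions, later states are affine functions of the state $x$ at time $j$, with linear parts of norm at most $e^{KT}$. By (H3), the corresponding cost minus $\Lambda|x|^2/2$ is concave in $x$. Taking the infimum shows that $V_j-\Lambda|\cdot|^2/2$ is concave. Being also convex, $V_j$ is differentiable.

If $\ell\le V_j$ is affine, then $g\doteq V_j-\ell$ therefore satisfies
$$0\le g(y)\le g(x)+\nabla g(x)\cdot(y-x)+\tfrac\Lambda2|y-x|^2 .$$
Minimizing the right-hand side over $y$, and then applying Young's inequality, gives
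$$|\nabla g(x)|^2\le2\Lambda g(x),\qquad g(y)\le2g(x)+\Lambda|y-x|^2. \tag{10}$$

Set $e^k_j\doteq V_j(x^k_j)-w^k_j(x^k_j)$. By (10), both $p^k_j$ and $\bar p^k_j$ lie within $(2\Lambda e^k_j)^{1/2}$ of $\nabla V_j(x^k_j)$. With $C_1\doteq4K^3\Lambda$, Lemma 1 gives
$$\lambda^k_j\le C_1h\,e^k_j. \tag{11}$$
The value $V_j(x^k_j)$ is at most the remaining cost along trajectory $k$. Hence
$$(V_j-\ell^k_j)(x^k_j)\le\sum_{i>j}\lambda^k_i\le C_1h\sum_{i>j}e^k_i. \tag{12}$$

Fix $j\ge1$, and consider the half-open dyadic subcubes of $Q\doteq[-R-1,R+1)^d$. For $k=0,\dots,n-1$ in turn, let $Q_k$ be the largest one that contains $x^k_j$ and has not been chosen before. Then $Q_0=Q$. For $k\ge1$, the parent of $Q_k$ is $Q_{k'}$ for some $k'<k$, so $|x^k_j-x^{k'}_j|\le2\operatorname{diam}Q_k$. Each index occurs as $k'$ at most $2^d$ times.

The chosen cubes are distinct, and the $i$-th largest dyadic cube has diameter at most $Ci^{-1/d}$. Thus
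$$\sum_{k<n}(\operatorname{diam}Q_k)^2\le C\Phi,\qquad \Phi\doteq\sum_{i=1}^ni^{-2/d}.$$
For $k\ge1$ we have $w^k_j\ge\ell^{k'}_j$, so (10) gives
$$e^k_j\le2(V_j-\ell^{k'}_j)(x^{k'}_j)+4\Lambda(\operatorname{diam}Q_k)^2 .$$
Let $U_j\doteq\sum_{k<n}e^k_j$. Summing over $k$, and using (12) and $e^0_j\le L$, we find
$$U_j\le C\Phi+2^{d+1}C_1h\sum_{i>j}U_i,\qquad 1\le j\le N.$$
The discrete Gronwall inequality gives $U_j\le C\Phi\exp(2^{d+1}C_1T)$. By (11),
$$\sum_{k<n}G_k\le C_1h\sum_{j=1}^NU_j\le C\Phi .$$
The last assertion follows because $w^n_0\ge w^{k+1}_0$ for $k<n$. □

## 6 Remarks on scope and extensions

In problem (3), the constant function $1$ is a subsolution that certifies the optimal value. A run from zero finds it in one iteration if the subgradient $0$ is chosen at the terminal time. Raising the initial subsolution from zero to $W^0$ can thus increase the number of iterations from one to a multiple of $N$. The examples of Section 4 also satisfy Fischer's condition on the preservation of Lipschitz continuity with constants of order $h$. Lipschitz bounds that are uniform in the time step therefore do not imply a uniform rate of convergence.

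Three questions are left open.

- For $d\ge2$, the worst-case order lies between $N$ and $N^{(d+1)/2}$. We have not determined it.
- In Theorem 1 the initial subsolution varies with $N$, and in Theorem 2 the costs do. We do not know whether mesh dependence can occur, starting from zero, for one fixed convex problem whose coefficients are continuous in time.
- The examples violate both parts of (H3). They do not decide whether either part alone implies mesh independence.

All results are for deterministic dynamics. Lemma 1 uses the fact that the state following a given state and action is exactly the point at which the next cut is computed, and this fails in the presence of noise.

## Appendix

## A Mesh dependence of the cone construction

Take $d=1$, $T=1$, $\Gamma=[-1,1]$, $x_0=0$, $\Psi_j(x,\gamma)=x+h\gamma$, and $f_j(x,\gamma)=\gamma^2/2$. Let $F$ be convex, with Lipschitz derivative and Lipschitz constant one, and equal to $1$ on $[-1,1]$. Then (H1)–(H3) hold and $V_0(0)=1$.

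Started from zero, $n$ iterations of Fischer's full cone construction produce a subsolution of the form described below. The loss that we exhibit is of the same kind as the accumulated projection error in the max-plus finite element method (Akian et al., 2008).

**Proposition 1.** *Let $N\ge10$ be even and $n\le N/10$. Let $w$ be a subsolution of this problem such that each $w_j$ is the maximum of zero and at most $n$ functions $v-s|x-z|$ with $s\ge1$. Then $w_0(0)\le7/8$.*

*Proof.* Using a constant action to reach $x$ shows that
$$w_0(0)\le x^2+w_j(x),\qquad j\ge N/2,\quad |x|\le\tfrac12. \tag{13}$$
Suppose $w_0(0)>7/8$, and let $j>N/2$. By (13), $w_j$ is positive on $[-\frac12,\frac12]$. It is therefore piecewise affine there, with slopes of absolute value at least one. It has at most $n$ local minima in the interior of this interval, because it is convex between consecutive centers $z$ and monotone beyond the outermost ones.

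Let $x\in I\doteq[-\frac14,\frac14]$. The action $0$ gives $w_{j-1}(x)\le w_j(x)$. If $x$ is at distance at least $h$ from the local minima, one of the actions $\pm1$ gives $w_{j-1}(x)\le w_j(x)-h/2$. The averages $\bar w_j$ over $I$ thus satisfy
$$\bar w_{j-1}\le\bar w_j-\frac h2(1-4nh)\le\bar w_j-\frac{3h}{10}.$$
Since $\bar w_N\le1$, we get $\bar w_{N/2}\le17/20$. Averaging (13) over $I$ gives $w_0(0)\le1/48+17/20<7/8$, a contradiction. □
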